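# Learning Nested Symbolic Automata with Nested Hypotheses: A Threshold at Four Transitions per State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guards of a symbolic automaton (s-FA) can themselves be s-FAs, and the $MAT^*$ algorithm of Argyros and D'Antoni handles such automata by serving as its own guard learner. We study how the cost of learning grows with nesting. Our targets are deterministic s-FAs nested to depth $d$ over $\{0,1\}$, with at most $k$ transitions per state and total size $N$, where guards are not shared. The learner asks membership and equivalence queries, and its hypotheses are deterministic nested s-FAs of any out-degree.

For $k\le3$ we give a learner whose running time is a fixed polynomial in $N$ and the counterexample size, at every depth. For $k\ge4$ its running time has exponent $O((k-1)^{d-1})$. Our main result is that exponential growth of the exponent is unavoidable: for $k\ge 4$ and $d\ge2$, every learner needs time $N^{\Omega(\lfloor k/2\rfloor^{d-1})}$, provided $\lfloor k/2\rfloor^{d-1}$ is at most a small fixed power of $N$. In particular, four transitions per state and logarithmic depth force time $2^{N^{\Omega(1)}}$. The bound is unconditional and holds for randomized learners and state-minimal targets. For fixed $k$ and $d$ it also holds for nondeterministic hypotheses.

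## 1 Introduction

Angluin's $L^*$ algorithm [2] identifies a finite automaton in polynomial time from membership and equivalence queries. Argyros and D'Antoni [3] extended this approach to symbolic automata. Their algorithm $MAT^*$ takes a query learner for the guards and produces a query learner for s-FAs. Since s-FAs form a Boolean algebra, the construction can be iterated. They point this out, and their experiments measure the overhead of one level of nesting.

Their analysis does not say how far the iteration can go. Each level multiplies the query bound by a polynomial in the number of states. Moreover, the guard learner is run on *unions* of guards, which can be much larger than the guards themselves. They conjecture that large unions obstruct every efficient learner. This leaves the following question:

*How does the cost of learning a symbolic automaton grow with its nesting depth?*

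We answer it for the two-letter base alphabet, so that all the difficulty comes from nesting. The answer depends sharply on the out-degree. If a state has three guards, every nontrivial union of them is a guard or the complement of one. If it has four, a union may require two automata to run side by side, and this doubling repeats at every level.

A lower bound requires more than a large union. A hypothesis need not be minimal, so it can split a union into small pieces just as the target does. We therefore construct a language with *no* decomposition into few small pieces, together with a random small target that agrees with it on each fixed input with overwhelming probability. The target uses a hard-wired random sample to decide which piece is responsible for an input.

**Contributions.** For deterministic nested s-FAs of depth $d$, out-degree $k$ and unshared size $N$, we prove:

- Upper bounds from a single variant of $MAT^*$. Its exponent is an absolute constant for $k\le3$ and is $O((k-1)^{d-1})$ for $k\ge4$ (Sections 3 and 4).
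- A lower bound for every learner with deterministic nested hypotheses. Let $k\ge4$, $d\ge2$ and $K=\lfloor k/2\rfloor^{d-1}$. If $N\ge K^C$, the learner needs a hypothesis of size $N^{cK}$ or else $2^{N^c}$ queries. Here $c$ and $C$ are absolute constants (Section 5).
- The same lower bound for nondeterministic nested hypotheses when $N\ge K^{CK}$ (Section 6).

## 2 Background

### 2.1 Nested Symbolic Automata

An s-FA has a finite state set $Q$, an initial state, final states, and a finite set $\Delta$ of transitions $(q,\varphi,q')$. The *guard* $\varphi$ denotes the set of letters on which the transition may be taken. We identify an automaton with its language, and a language with its $0/1$ indicator. We write $[K]=\{1,\dots,K\}$.

Let $D_0=\{0,1\}$ and $D_d=D_{d-1}^*$. A bit has size $1$, and a word has size one plus the total size of its letters.

**Definition 1 (Tower).** A *tower of depth $0$* is a subset of $\{0,1\}$ and has size $1$. A *tower of depth $d\ge1$* is an s-FA $M$ over $D_{d-1}$ whose guards are towers of depth $d-1$. Its size is
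$$|M|=|Q|+\sum_{(q,\varphi,q')\in\Delta}|\varphi|.$$
Its *out-degree* is the largest number of transitions leaving a state at any level.

Unless stated otherwise, towers are *deterministic*: at every level, the guards leaving a state partition the alphabet. A tower is *reduced* if none of its s-FAs has unreachable states, equivalent states, empty guards or parallel transitions.

**Lemma 1.** *Given towers $M_1,M_2,M_3$ of equal depth and bits $b_1,b_2,b_3$, one can decide whether some $w$ has $M_i(w)=b_i$ for all $i$. If so, one can find such a $w$ of size at most $P=|M_1||M_2||M_3|$. The time is a fixed polynomial in $P$.*

*Proof.* Depth $0$ is immediate. Otherwise, for each triple of transitions, recursively look for a letter satisfying all three guards. Then search the product graph. A simple path uses each triple at most once, so it yields a word of size at most $1+\sum|\varphi_1||\varphi_2||\varphi_3|\le P$. The recursion visits each triple of sub-towers at most once. ∎

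### 2.2 Learning Model

The learner knows $d$. A *membership query* returns the value of the target on an element of $D_d$. An *equivalence query* submits a tower of depth $d$, which need not be reduced and may have any out-degree. The teacher either accepts it or returns an element on which it is wrong. The learner stops when a hypothesis is accepted.

Let $N$ be the size of the target and $m$ the size of the largest counterexample so far. A learner has *exponent* $e$ if the time it has used is always $O((N+m)^e)$.

Our lower bounds count only the number of queries and the size of hypotheses. Some charge for hypotheses is necessary. There are $2^{O(N\log N)}$ targets of size at most $N$, so the halving algorithm [15] needs only $O(N\log N)$ equivalence queries if arbitrarily large towers are free.

## 3 The Learning Algorithm

The algorithm follows $MAT^*$, with two changes. Each state has its own classification tree for letters, as in [14], so guard learners are never restarted. Also, internal tree nodes have guard learners too, so partition checks involve only three guards at a time.

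An *instance* learns a language $L\subseteq D_j$ from a membership oracle. It maintains a hypothesis and receives counterexamples. For $j=0$ it queries both bits and is correct from the start. We now describe the case $j\ge1$.

### 3.1 The Classification Trees

The instance keeps a set $U$ of access words and a set $V$ of suffixes, both initially $\{\epsilon\}$. The *row* of a word $x$ is $(L(xv))_{v\in V}$. Words in $U$ have distinct rows.

Each $u\in U$ has a binary tree $T_u$ whose internal nodes are labelled by suffixes. A letter $a$ starts at the root, and at a node labelled $v$ it moves to child $L(uav)$. Let $G_z$ be the set of letters passing through node $z$. Each leaf $z$ stores a representative $b_z\in G_z$. A new tree is a single leaf whose representative is $0$ or $\epsilon$.

Every non-root node $z$ runs a *child instance* for $G_z$, with current hypothesis $H_z$. Its membership queries are answered by following the path to $z$. At a root, $H_z$ is the smallest tower accepting everything.

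### 3.2 Building a Model

At its creation and after every counterexample, the instance performs three steps.

1. While some leaf $z$ of some $T_u$ is such that the row of $ub_z$ does not occur in $U$, add $ub_z$ to $U$.
2. Use Lemma 1 to look for an internal node $z$, with children $z_0,z_1$, and a letter $a$ such that $H_z(a)\ne H_{z_0}(a)+H_{z_1}(a)$. Since $G_z$ is the disjoint union of $G_{z_0}$ and $G_{z_1}$, one of the three hypotheses is wrong on $a$. Identify it by membership queries and give $a$ to its instance. Repeat until no such $z$ and $a$ exist.
3. Output the tower with states $U$, initial state $\epsilon$ and final states $U\cap L$. For each leaf $z$ of $T_u$ it has the transition $(u,H_z,u')$, where $u'$ has the same row as $ub_z$.

Step 2 ensures that the output is deterministic.

### 3.3 Processing Counterexamples

Let $a_1\cdots a_\ell$ be a counterexample, and let $u_i$ be the state of the hypothesis after $i$ letters. The values $L(u_ia_{i+1}\cdots a_\ell)$ differ at $i=0$ and $i=\ell$. As in [17], find $i$ with
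$$L(uav)\ne L(u_iv),\qquad\text{where } u=u_{i-1},\quad a=a_i,\quad v=a_{i+1}\cdots a_\ell .$$
Let $z$ be the leaf of $T_u$ with $a\in H_z$.

*Case 1: $a\notin G_z$.* Give $a$ to the instance at $z$.

*Case 2: $a\in G_z$ and $L(uav)\ne L(ub_zv)$.* Label $z$ with $v$ and give it two leaves, with representatives $a$ and $b_z$.

*Case 3: neither holds.* Then $L(ub_zv)\ne L(u_iv)$. Add $v$ to $V$. The row of $ub_z$ becomes new, so Step 1 adds a state.

## 4 Correctness and Complexity

Suppose that throughout the run there are at most $W$ tree nodes over all instances. Suppose also that one membership query of any instance costs at most $\Pi$ queries to the teacher.

**Lemma 2.** *The algorithm succeeds after at most $W$ equivalence queries. Its hypotheses have size at most $(d+1)W$, and its time is a fixed polynomial in $W,\Pi,d,m$.*

*Proof.* A counterexample originates from the teacher or from Step 2. Case 1 passes it down until Case 2 or Case 3 applies, which must happen because depth-$0$ instances are correct. Both cases create a tree node. Hence fewer than $W$ counterexamples originate in the whole run.

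Each state of a hypothesis corresponds to a root. Each guard that is not the hypothesis of a positive-depth instance corresponds to a leaf and has size at most $d$. This gives the size bound.

By Lemma 1, all counterexamples, representatives and suffixes have size at most $m'=\max(m,(d+1)^3W^3)$. Access words have at most $W$ letters. A query therefore starts with size $O(Wm')$ and grows by $O(Wm')$ at each level on its way to the teacher. Finally, $|V|\le W$ in each instance, and there are $O(dW)$ model constructions and iterations of Step 2, each of polynomial cost. ∎

Consider an instance for $L$. Distinct words of $U$ have distinct residuals $u^{-1}L=\{v:uv\in L\}$. Call letters $a,a'$ *$u$-equivalent* if $(ua)^{-1}L=(ua')^{-1}L$. The sets $G_z$ at the non-root nodes of $T_u$ are distinct, nonempty, proper unions of $u$-equivalence classes. The *level* of an instance or of a sub-tower is its distance from the outermost one.

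**Theorem 1.** *Towers of out-degree at most $3$ and any depth are learned with at most $5N^2$ equivalence queries, in time a fixed polynomial in $N$ and $m$.*

*Proof.* We assign to each level-$i$ instance a level-$i$ sub-tower of the target, such that the instance learns that sub-tower or its complement. The outermost instance is assigned the target.

Suppose an instance is assigned $M'$. Distinct words $u\in U$ reach distinct states of $M'$. Each non-root $G_z$ in $T_u$ is a nonempty proper union of the at most three guards leaving the state reached by $u$. It is therefore a guard or the complement of a guard, and we assign that guard to the child instance. Each guard is assigned to at most two children.

Thus a level-$i$ sub-tower is assigned to at most $2^i$ instances. Every tree has at most three leaves, hence at most five nodes and height at most two. If $\ell$ is the largest level of an instance, then $W\le5\cdot2^\ell N$ and $\Pi\le2^\ell$. Since $d\le N$, it remains to show that $2^\ell\le N$.

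Call any two elements of the same $D_j$ *$0$-close*. Call $uav$ and $ua'v$ *$(i+1)$-close* if $a$ and $a'$ are $i$-close. A tower that separates an $i$-close pair has size at least $2^i$. Indeed, if it separates $uav$ from $ua'v$, then $a$ and $a'$ take different transitions after $u$. Both guards separate $a$ from $a'$, and induction applies to each.

If $\ell\ge1$, the language of a level-$\ell$ instance is nontrivial, so it separates a $0$-close pair. If a set $G_z$ in $T_u$ separates an $i$-close pair $a,a'$, these letters part at a node with some label $v$. The parent's language then separates the $(i+1)$-close pair $uav,ua'v$. Hence the target separates an $\ell$-close pair, and $N\ge2^\ell$. ∎

**Theorem 2.** *For $k\ge4$, towers of depth $d$ and out-degree at most $k$ are learned in time $N^{O((k-1)^{d-1})}m^{O(1)}$, with absolute implied constants.*

*Proof.* Put $t_i=(k-1)^i$. We claim that a level-$i$ instance learns a Boolean combination of at most $t_i$ level-$i$ sub-towers. This is clear for $i=0$. If it holds for an instance, then after a fixed prefix $u$, the next state of each of these sub-towers is determined by $k-1$ of its guards. Each $G_z$ is therefore a Boolean combination of at most $t_{i+1}$ guards.

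A level-$i$ language with $i<d$ thus has at most $N^{t_i}$ residuals. Its instance has at most $2N^{2t_i}$ tree nodes, in trees of height at most $N^{t_i}$. Since $\sum_{i<d}t_i\le2t_{d-1}$, we obtain $W\le d\,2^dN^{4t_{d-1}}$ and $\Pi\le N^{2t_{d-1}}$. Apply Lemma 2. ∎

## 5 The Lower Bound

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge4$, $d\ge2$, $K=\lfloor k/2\rfloor^{d-1}$ and $N\ge K^C$. Consider any learner, possibly randomized, whose hypotheses are deterministic towers. There are a teacher and a reduced target of depth $d$, out-degree at most $k$ and size at most $N$ such that, with probability at least $1/2$, the learner*

- *submits a hypothesis of size more than $N^{cK}$, or*
- *makes more than $2^{N^c}$ queries,*

*while having received only counterexamples of size at most $N$.*

From now on $p=\lfloor k/2\rfloor$ and $K=p^{d-1}$. The parameter $R$ is a power of two that is at least $K^4$ and exceeds a sufficiently large absolute constant. The *density* of a subset of a finite set is its uniform probability.

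### 5.1 Selecting a Piece by Sampling

**Definition 2.** A *family* consists of pairwise disjoint sets $B_1,\dots,B_K\subseteq\{0,1\}^n$, with $n\le R^2$, each recognized by a DFA with at most $R^9$ states. Elements of $\{0,1\}^n$ are called *rounds*. Let $A_i$ be the set of words $x_1\cdots x_R$ of $R$ rounds in which at least $2R/3$ rounds belong to $B_i$. Let $A=\bigcup_iA_i$.

Given $r\in[K]^R$, define the *selector* $\sigma:\{0,1\}^*\to[K]$ as follows. On $x=x_1\cdots x_R$, round $\tau$ casts a vote for $r_\tau$ if $x_\tau\in B_{r_\tau}$, and otherwise abstains. The votes are fed to the Boyer–Moore algorithm [4], with initial candidate $1$. This algorithm stores one candidate and one counter, and if some index has a strict majority of the votes, that index is the final candidate. Let $\sigma(x)$ be the final candidate. For words of any other length, put $\sigma(x)=1$.

**Lemma 3.** *For fixed $r$ and $i$, a deterministic automaton with at most $R^{26}$ states computes the pair $(\sigma(x),A_i(x))$. For fixed $x\in A_i$ and uniform $r$,*
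$$\Pr[\sigma(x)\ne i]\le e^{-\sqrt R/18}.$$

*Proof.* The automaton stores its position (at most $R^4$ values), the states of the DFAs for $B_{r_\tau}$ and $B_i$ ($R^{18}$), the candidate and its counter ($R^2$), and the number of rounds in $B_i$ so far ($R^2$).

Let $Y_\tau$ be $1$ if round $\tau$ votes for $i$, be $-1$ if it votes for another index, and be $0$ otherwise. These variables are independent. A round in $B_i$ has mean $1/K$. Any other round has mean at least $-1/K$, because the $B_j$ are disjoint. The sum therefore has mean at least $R/(3K)$. By Hoeffding's inequality it is nonpositive with probability at most $e^{-R/(18K^2)}\le e^{-\sqrt R/18}$. ∎

### 5.2 The Random Target

For $w\in D_h$ with $h\ge1$, define $\mathrm{core}(w)\in\{0,1\}^*$ by following first letters. For $h=1$ it is $w$. For $h\ge2$, set $\mathrm{core}(\epsilon)=\epsilon$ and $\mathrm{core}(av)=\mathrm{core}(a)$. Define the *reference language*
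$$F=\{w\in D_d:\mathrm{core}(w)\notin A\}.$$

**Lemma 4.** *For every family there is a random reduced tower $T$ of depth $d$, out-degree at most $k$ and size at most $R^{30}$ such that, for each $w\in D_d$,*
$$\Pr[T(w)\ne F(w)]\le\delta:=2e^{-\sqrt R/18}.$$

*Proof.* Choose $r$ uniformly. Independently, choose distinct random strings $\pi_1,\dots,\pi_{p-1}\in\{0,1\}^R$. These passwords serve only to make the target reduced.

*The language.* Identify each $i\in[K]$ with a tuple of digits $e_2(i),\dots,e_d(i)\in\{0,\dots,p-1\}$. Write $\sigma(w)$ for $\sigma(\mathrm{core}(w))$. For $v\in D_h$ with $h\ge2$, let $\mathrm{pat}(v)$ be the bit string recording which letters of $v$ are nonempty.

Define $\beta_1(x)=1-A_{\sigma(x)}(x)$. For $h\ge2$, put $\beta_h(\epsilon)=1$ and
$$\beta_h(av)=\beta_{h-1}(a)\oplus\big[\,e\ne0\text{ and }\mathrm{pat}(v)=\pi_e\,\big],\qquad e=e_h(\sigma(a)).$$
The target language is $\{w:\beta_d(w)=1\}$.

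Fix $w$ and let $x=\mathrm{core}(w)$. The probability that any password flips the value is at most $d\,2^{-R}$. Without a flip, $\beta_d(w)\ne F(w)$ only if $x\in A_i$ and $\sigma(x)\ne i$ for some $i$. There is at most one $i$ with $x\in A_i$, so Lemma 3 gives the error bound.

*The tower.* A *block of height $h$* is a subset of $[K]$ obtained by fixing the digits $e_{h+1},\dots,e_d$. For a block $J$, call $X\subseteq[K]\times\{0,1\}$ *$J$-simple* if both of the following hold:

- $X\cap(J\times\{0,1\})=J\times\{b\}$ for some bit $b$;
- for each $i\notin J$, the set $X$ contains both or neither of $(i,0)$ and $(i,1)$.

For every block $J$ of height $h$ and every $J$-simple $X$, we build a tower for
$$L_h(X)=\{w\in D_h:(\sigma(w),\beta_h(w))\in X\}.$$
The target is the case $h=d$, $J=[K]$ and $X=[K]\times\{1\}$.

If $h=1$, then $J=\{i\}$, and membership depends only on $(\sigma(x),A_i(x))$. Lemma 3 gives a tower of out-degree two and size at most $3R^{26}$.

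If $h\ge2$, split $J$ into blocks $J_0,\dots,J_{p-1}$ of height $h-1$ according to the digit $e_h$. Put $Y=(J\setminus J_0)\times\{0,1\}$, and let $\overline X$ be the complement of $X$. The $2p$ sets $X'$ in the table partition $[K]\times\{0,1\}$. The last column gives the residual of $L_h(X)$ after any letter in $L_{h-1}(X')$.

| Set $X'$ | Simple for | Residual |
|---|---|---|
| $J_e\times\{b\}$, for $1\le e<p$ | $J_e$ | $\{v:\mathrm{pat}(v)\ne\pi_e\}$ |
| $J_e\times\{1-b\}$, for $1\le e<p$ | $J_e$ | $\{v:\mathrm{pat}(v)=\pi_e\}$ |
| $X\setminus Y$ | $J_0$ | $D_h$ |
| $\overline X\setminus Y$ | $J_0$ | $\emptyset$ |

The last two rows hold because no flip occurs at this level when $\sigma(a)\in J_0$, and a flip is irrelevant when $\sigma(a)\notin J$.

Give the initial state one transition for each $X'$, guarded by the tower for $L_{h-1}(X')$. Make it final if $\epsilon\in L_h(X)$. Each residual has a reduced tower with at most $R+2$ states and out-degree at most two. Its guards are "empty", "nonempty" and "anything", each of size $O(d)$.

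The resulting out-degree is at most $2p\le k$. The sizes satisfy $s_h\le2p\,s_{h-1}+O(pRd)$. Since $(2p)^{d-1}\le K^2$ and $p,d\le K$, we have $s_d\le R^{30}$.

*Reduction.* Delete transitions with empty guards, and then unreachable states. Keep one state from each equivalence class, redirecting incoming transitions to it. In sub-towers of depth at least two this creates no parallel transitions, because the $2p$ residuals in the table are distinct. At depth one, parallel transitions can be merged at no cost. Neither size nor out-degree increases. ∎

### 5.3 The Adversary

For $x\in\{0,1\}^{nR}$, let $\langle x\rangle\in D_d$ be $x$ wrapped in $d-1$ one-letter words. Its size is $nR+d\le R^4$. Call a hypothesis $H$ *refutable* if $H(\langle x\rangle)\ne F(\langle x\rangle)$ for some such $x$.

**Lemma 5.** *Suppose all hypotheses of size at most $S$ available to a learner are refutable. Then there are a target from Lemma 4 and a teacher such that, with probability at least $1/2$, the learner submits a hypothesis larger than $S$ or makes more than $\lfloor1/(2\delta)\rfloor$ queries. Until then, all counterexamples have size at most $R^4$.*

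*Proof.* Fix a refuting word $\langle x_H\rangle$ for each refutable $H$. The teacher returns this word whenever it is a valid counterexample, and otherwise gives any valid answer.

Fix the learner's coins. Simulate it by answering membership queries according to $F$ and equivalence queries with $\langle x_H\rangle$. Stop at the first hypothesis larger than $S$, or after $\lfloor1/(2\delta)\rfloor$ queries. Each answered query involves one word, and these words do not depend on $T$.

With probability at least $1/2$, the target $T$ agrees with $F$ on all of them. The real run then coincides with the simulation, in which no hypothesis is accepted. Averaging over the coins gives a fixed $T$. ∎

An s-FA accepts a one-letter word exactly when the letter satisfies a guard leading from the initial state to a final state. Applying this $d-1$ times gives the following fact, for nondeterministic towers as well:

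$(\ast)$ *The set $\{x:H(\langle x\rangle)=1\}$ is a union of depth-one sub-towers of $H$, with at most $|H|$ states in total.*

It therefore suffices to find a family for which $\{0,1\}^{nR}\setminus A$ is not a union of few small DFAs.

### 5.4 A Hard Family

Let $\mathbb F$ be the field with $R$ elements, and let $K'<2K$ be the least power of two with $K'\ge K$. A round is the binary encoding of the following objects, in this order:

1. affine functions $g=(g_1,\dots,g_K)$ from $\mathbb F$ to $\mathbb F$;
2. points $y=(y_1,\dots,y_K)\in\mathbb F^K$;
3. a table $\theta:\mathbb F\to[K']$;
4. an address $q\in\mathbb F$.

The encoding is a bijection with $\{0,1\}^n$, where $n=(3K+1)\log_2R+R\log_2K'\le R^2$. Define
$$B_i=\{(g,y,\theta,q): g_i(y_i)=q\ \text{ and }\ \theta(q)=i\}.$$
The second condition makes these sets disjoint. A DFA for $B_i$ stores its position, $g_i$, $y_i$, the single entry $\theta(g_i(y_i))$, and $q$. It has at most $R^9$ states, so this is a family.

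Informally, the DFA for $B_i$ receives a private prediction of the address. A DFA that wants to rule out most of the $B_i$ must remember either many predictions or much of the table.

Fix a DFA with at most $S=R^{K/100}$ states. For a state $s$ and a round $x$, call $i$ *excluded* if no round in $B_i$ leads from $s$ to the same state as $x$ does. Let $\xi(s,x)$ be the fraction of indices in $[K]$ that are excluded.

**Lemma 6.** *For every state $s$ and a uniform round $x$, we have $\mathbb E\,\xi(s,x)\le1/5$.*

*Proof.* Choose $x=(g,y,\theta,q)$ and $i\in[K]$ uniformly and independently. Let $P$ be the set of tuples leading from $s$ to the same state as $g$. Let $\Theta$ be the set of tables leading from the state reached after $(g,y)$ to the same state as $\theta$. The index $i$ is not excluded if both of the following hold:

(a) some $\tilde g\in P$ has $\tilde g_i(y_i)=q$;

(b) some $\tilde\theta\in\Theta$ has $\tilde\theta(q)=i$.

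Indeed, $(\tilde g,y,\tilde\theta,q)$ is then a round in $B_i$ with the same end state as $x$.

In a partition into at most $S$ classes, a uniform element lies in a class of density below $S^{-2}$ with probability at most $1/S$. So, except with probability $2/S$, both $P$ and $\Theta$ have density at least $R^{-K/50}$.

For (a), condition on any $g$ for which $P$ has this density. Let $P_i$ be the $i$-th projection of $P$. Then $\prod_i(|P_i|/R^2)\ge R^{-K/50}$, so at most $K/25$ indices have $|P_i|<R^{3/2}$.

For any other index, count the lines of $P_i$ through the uniform point $(y_i,q)$. The count has mean $\mu=|P_i|/R\ge\sqrt R$. Two distinct lines share at most one point, so their indicators have nonpositive covariance, and the variance is at most $\mu$. By Chebyshev's inequality, the count is zero with probability at most $R^{-1/2}$.

For (b), condition on any $(g,y,\theta)$ for which $\Theta$ has density at least $R^{-K/50}$. The pair $(q,i)$ is still uniform. Let $m_q$ be the number of values in $[K]$ that no table in $\Theta$ takes at $q$. Then
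$$R^{-K/50}\le\prod_q\Big(1-\frac{m_q}{K'}\Big)\le\exp\Big(-\frac{\sum_qm_q}{2K}\Big).$$
Hence (b) fails with probability $\sum_qm_q/(KR)\le K\ln R/(25R)$.

Altogether,
$$\mathbb E\,\xi\le2R^{-K/100}+\frac1{25}+R^{-1/2}+\frac{K\ln R}{25R}\le\frac15,$$
since $2\le K\le R^{1/4}$ and $R$ is large. ∎

**Lemma 7.** *For this family, every deterministic tower of size at most $S=R^{K/100}$ is refutable.*

*Proof.* Suppose not. By $(\ast)$, at most $S$ DFAs, each with at most $S$ states, together cover $\{0,1\}^{nR}\setminus A$, and none accepts a word of $A$.

Fix one of these DFAs and a word $x_1\cdots x_R$. Let $s_\tau$ be its state after $\tau$ rounds, and put $\xi_\tau=\xi(s_{\tau-1},x_\tau)$. If $\sum_\tau\xi_\tau\le R/3$, some index $i$ is excluded in at most $R/3$ rounds. Replace every other round by a round of $B_i$ with the same end state. This produces a word of $A_i$ that reaches $s_R$. Hence every accepted word has $\sum_\tau\xi_\tau>R/3$.

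Now take a uniform word. Lemma 6 and the inequality $2^\xi\le1+\xi$ on $[0,1]$ give
$$\mathbb E[2^{\xi_\tau}\mid x_1,\dots,x_{\tau-1}]\le6/5.$$
By Markov's inequality, the DFA accepts with probability at most $(6/5)^R2^{-R/3}\le0.96^R$. The union therefore has density at most $S\cdot0.96^R<1/2$, because $K\le R^{1/4}$.

On the other hand, a uniform round lies in $\bigcup_iB_i$ with probability at most $1/R$. By Markov's inequality, $A$ has density at most $3/(2R)<1/2$. The union cannot cover its complement. ∎

*Proof of Theorem 3.* Let $R$ be the largest power of two with $R^{30}\le N$. For large $C$, the assumption $N\ge K^C$ ensures that $R$ meets our standing requirements and that $R\ge N^{1/31}$. Apply Lemmas 5 and 7. For small $c$, we have $R^{K/100}\ge N^{cK}$ and $\lfloor1/(2\delta)\rfloor\ge2^{N^c}$. ∎

**Which nested s-FAs can be learned efficiently?** Theorems 1–3 give the following answer.

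**Corollary 1.** *For learners whose hypotheses are deterministic towers:*

1. *For fixed $k$, towers of out-degree at most $k$ and arbitrary depth are learnable in polynomial time if and only if $k\le3$. For $k=4$, time $2^{N^{\Omega(1)}}$ is necessary already at depth $O(\log N)$.*
2. *For fixed $k\ge4$ and $d\ge2$, the best exponent is $\Omega(\lfloor k/2\rfloor^{d-1})$ and $O((k-1)^{d-1})$, with absolute implied constants. At depth two it is $\Theta(k)$.*
3. *At depth two with unbounded out-degree, time $2^{N^{\Omega(1)}}$ is necessary.*

*Proof.* For the lower bound in part 1, take $k=4$ and $d=1+\lfloor(\log_2N)/C\rfloor$ in Theorem 3. For part 3, take $d=2$ and $k=2\lfloor N^{1/C}\rfloor$. The rest follows directly from the three theorems. ∎

## 6 Nondeterministic Hypotheses

A learner could omit partition verification and submit nondeterministic towers. The lower bound on the exponent survives this change.

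**Theorem 4.** *Theorem 3 holds, with different absolute constants, for learners whose hypotheses may be nondeterministic at every level, provided $N\ge K^{CK}$.*

Only the family changes. We use the following form of the density argument of [9].

**Lemma 8.** *Let $\Sigma$ be a vector space of size $Q$ over a finite field $\mathbb F$, with a nondegenerate alternating bilinear form $\omega$. Let $I$ be a finite set with $Q^{1/4}\ge2|\mathbb F||I|$, and let $X\subseteq\Sigma^I$ have density at least $Q^{-h/4}$. Then there is a set $I_0\subseteq I$ of at most $h$ "fixed" coordinates such that every vector in $\mathbb F^I$ vanishing on $I_0$ equals $(\omega(x_\iota,x'_\iota))_{\iota\in I}$ for some $x,x'\in X$.*

*Proof.* Let $x$ be uniform in $X$. Choose a maximal set $I_0$ such that some value of $x_{I_0}$ has probability at least $Q^{-3|I_0|/4}$. The empty set qualifies. This probability is at most $Q^{h/4-|I_0|}$, so $|I_0|\le h$.

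Draw $x$ and $x'$ independently, conditioned on that value. The form vanishes on $I_0$ because it is alternating. By maximality, for nonempty $I'\subseteq I\setminus I_0$, each value of $x_{I'}$ now has probability below $Q^{-3|I'|/4}$.

Let $\chi$ be a nontrivial additive character of $\mathbb F$, and let $\lambda\in\mathbb F^{I\setminus I_0}$ have support $I'$. The matrix with entries $\chi(\sum_{\iota\in I'}\lambda_\iota\omega(a_\iota,a'_\iota))$, indexed by $a,a'\in\Sigma^{I'}$, has orthogonal rows and operator norm $Q^{|I'|/2}$. Therefore
$$\Big|\mathbb E\,\chi\Big(\sum_\iota\lambda_\iota\omega(x_\iota,x'_\iota)\Big)\Big|\le Q^{|I'|/2}Q^{-3|I'|/4}=Q^{-|I'|/4}.$$
Over all nonzero $\lambda$, these bounds sum to at most $(1+|\mathbb F|Q^{-1/4})^{|I|}-1\le e^{1/2}-1<1$. By Fourier inversion, every value on $I\setminus I_0$ has positive probability. ∎

*Proof of Theorem 4.* Let $b$ be the largest multiple of four with $2^{30Kb}\le N$, and put $R=2^{Kb}$. For large $C$, we have $2^{b/4}\ge8K^3$ and $R\ge N^{1/31}$, and $R$ meets our standing requirements.

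*The family.* Let $I$ be the set of *cells* $(i,j,t)$ with $i\ne j$ in $[K]$ and $t\in[2K]$. A *plan for $i$* is a tuple $(t_j)_{j\ne i}$ of positive integers with sum at most $2K$. There are $\binom{2K}{K-1}<4^K$ plans for $i$. Let each nonzero element of $\mathrm{GF}(4^K)$ name a plan for $i$, so that every plan has a name.

Equip $\Sigma_1=\mathrm{GF}(4^K)^{b/2}$ and $\Sigma_2=\mathrm{GF}(2)^b$ with nondegenerate alternating forms $\omega$. These exist because both dimensions are even. Lemma 8 applies to $\Sigma_1^K$, since $R^{1/4}\ge64^K\ge2K4^K$. It applies to $\Sigma_2^I$, since $2^{b/4}\ge8K^3\ge4|I|$.

A round is a tuple $(y,y',z,z')$ with $y,y'\in\Sigma_1^K$ and $z,z'\in\Sigma_2^I$. Its length is $n\le4K^3b$. The *value* of a cell $\iota$ is $\omega(z_\iota,z'_\iota)$. The round belongs to $B_i$ if $\omega(y_i,y'_i)$ is nonzero and names a plan $(t_j)$ such that, for every $j\ne i$:

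- cell $(i,j,t_j)$ has value $1$;
- all cells $(j,i,t)$ with $t\le t_j$ have value $0$.

Suppose a round lies in both $B_i$ and $B_j$, with plans $t$ and $t'$. By symmetry, assume $t_j\le t'_i$. Then cell $(i,j,t_j)$ has both values, a contradiction. So the sets are disjoint.

A DFA for $B_i$ stores its position, $y_i$, $y'_i$, and at most $3K$ coordinates of each of $z$ and $z'$. Apart from the position, this is at most $8Kb$ bits, so $R^9$ states suffice.

*Refutability.* Put $S=R^{K/4000}$. By $(\ast)$, an irrefutable tower of size at most $S$ yields an NFA, possibly with several initial states, that has at most $S$ states and agrees with the complement of $A$ on $\{0,1\}^{nR}$.

Call a word *diagonal* if all its $R$ rounds have the form $(y,y,z,z)$. Such rounds lie in no $B_i$, so all diagonal words are accepted. Choose an accepting run for each. Group the words by the states at the $4R+1$ boundaries of the components of their rounds. Some group has density at least $S^{-5R}$ among diagonal words.

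Let $Y_\tau$ and $Z_\tau$ be the sets of values that $y$ and $z$ take in round $\tau$ in this group. By splicing runs, the NFA accepts every word whose $\tau$-th round lies in $Y_\tau\times Y_\tau\times Z_\tau\times Z_\tau$ for all $\tau$. The product of the densities of all the $Y_\tau$ and $Z_\tau$ is at least $S^{-5R}$. So in at least $0.9R$ rounds, both densities are at least $S^{-50}=R^{-K/80}$.

Consider such a round. Lemma 8 fixes at most $K/20$ coordinates for $Y_\tau$ and at most $K^2/20$ cells for $Z_\tau$. Hence at least $0.9K$ indices $i$ are not fixed for $Y_\tau$ and have at most $K$ fixed cells of the form $(i,\cdot,\cdot)$.

For such an $i$, let $t_j$ be the least $t$ for which $(i,j,t)$ is not fixed. Then $\sum_jt_j\le(K-1)+K$, so this is a plan. Lemma 8 supplies $y,y'\in Y_\tau$ naming this plan. It also supplies $z,z'\in Z_\tau$ for which exactly the cells $(i,j,t_j)$ have value $1$. The resulting round lies in $B_i$.

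By averaging, a single $i$ can be obtained in at least $0.81R$ rounds. The NFA therefore accepts a word of $A_i$, a contradiction. Lemma 5 now completes the proof as for Theorem 3. ∎

## 7 Related Work

**Learning symbolic automata.** Positive results cover algebras with learnable partitions [6], algebras with learnable predicates and small unions [3], residual s-FAs [5], and inequalities over the rationals [10]. The closest negative result is that of Fisman, Frenkel and Zilles [7], who derive hardness of s-FAs from hardness of their predicates. That route is unavailable here: the base alphabet has two letters, and at depth two the predicates are DFAs, which $L^*$ learns. Corollary 1 confirms the conjectured obstruction of [3] for the algebra of DFAs when hypotheses are s-FAs and their size is charged. It also locates the out-degree at which the obstruction begins and shows how it compounds with depth.

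**Query lower bounds.** Lemma 5 is a probabilistic form of the certificate argument of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [12] and of Hegedűs [11]. Hellerstein and Raghavan [13] used certificates to obtain lower bounds for learning DNF with DNF hypotheses. The passwords in Lemma 4 are the familiar combination locks of automata learning.

**Succinctness and unambiguity.** Van den Broeck and Darwiche [18] showed that compressing a sentential decision diagram, an operation analogous to merging guards, can cause exponential growth. Such a bound concerns canonical representations, whereas Lemma 7 must exclude every decomposition. Göös, Kiefer and Yuan [8] derived automata lower bounds from unambiguous DNFs. In Section 6, the conflict rule adapts the minimum-position rule in Pabbaraju's unambiguous DNFs [16], whose lifting argument also uses diagonal inputs. In query complexity, Ambainis, Iraids and Kokainis [1] use randomness to locate the only block of such a DNF that can be satisfied, a role similar to that of our selector.

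**Remaining questions.** For $k=4$, the optimal exponent lies between $\Omega(2^d)$ and $O(3^d)$, and we do not determine its base. Theorem 1 uses the unshared size of the target and does not address shared guards. The lower bounds concern tower hypotheses and make no claim about other representations, such as weighted tree automata.
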